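\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\def\bbeta{\boldsymbol{\beta}}
\def\bSig{\boldsymbol{\Sigma}}
\def\bOm{\boldsymbol{\Omega}}
\def\bxi{\boldsymbol{\xi}}
\def\bth{\boldsymbol{\theta}}
\def\bnu{\boldsymbol{\nu}}
\def\bw{\mathbf{w}}
\def\bv{\mathbf{v}}
\def\bS{\mathbf{S}}
\def\bX{\mathbf{X}}
\def\bA{\mathbf{A}}
\def\bW{\mathbf{W}}
\def\Pb{\bar{\Phi}}
\def\Eff{\mathrm{Eff}_b}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the Bahadur efficiency of ensemble tests\\ for a global null}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ensemble Burden test of Liu, Liu and Lin draws linear tests of a global null at random and merges them by the Cauchy combination method. Their main theorem states that its Bahadur efficiency relative to the oracle test is close to one with high probability, and gives a sufficient number of base tests. In this paper, we prove the theorem from one elementary inequality, which compares the ensemble statistic with the largest base statistic. The proof uses no tail approximation for dependent Cauchy sums and no theory of Bahadur slopes. It covers both the Cauchy critical value and the exact critical value, and it allows singular covariance matrices. The number of base tests is obtained with an explicit constant, which is optimal within a factor of four in the worst case. The same argument applies to the ensemble SKAT and the ensemble subset chi-squared test.
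\end{abstract}

\noindent\textbf{Keywords:} Bahadur efficiency; Cauchy combination; Global null; Neyman--Pearson lemma; Random weights.

\section{Introduction}

\subsection{Global testing with random weights}

Many association studies ask whether a whole vector $\bbeta$ of effects is zero. When the effects are believed to share a sign, as for certain sets of rare genetic variants, it is natural to use a positively weighted sum of the marginal score statistics. The best weights are proportional to $\bbeta$ and are therefore unavailable. \citet{LLL} proposed to draw $B$ weight vectors at random and to merge the resulting p-values by the Cauchy combination method of \citet{LiuXie}. Their Theorem~2, which we call the main theorem, shows that this ensemble Burden test is nearly as efficient as the test with the best weights when $B$ is large, and it says how large $B$ should be. Our goal is to prove both parts of that theorem as simply as possible.

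\subsection{Challenges in the analysis of the Cauchy combination}\label{sec:challenges}

The standard way to compute a Bahadur efficiency has three stages. One finds the logarithmic tail of the statistic under the null, finds its rate of growth under the alternative, and then applies Bahadur's theorem to convert the resulting slope into a sample size \citep[Chapter 14]{vdV}. For the ensemble statistic, the first stage concerns a sum of dependent Cauchy variables. Its tail is described by Theorem~1 of \citet{LLL}, and results of this kind rest on an analysis of the joint extremes of the summands. The summands are also unbounded below, so a single p-value near one can cancel a very small p-value.

\subsection{The general strategy of the proof}

We bypass these three stages by measuring thresholds on the scale of the base $z$-statistics. On this scale, raising the largest statistic by one unit multiplies its Cauchy transform by a factor that tends to infinity. This factor absorbs both the division by $B$ and the negative summands. The ensemble test is thus trapped between two tests based on the largest $z$-statistic, with thresholds one unit apart, up to an arbitrarily small probability (Lemma~\ref{lem}).

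The comparison holds at every parameter value, so it can be used twice. Together with the union bound and the Neyman--Pearson lemma, it locates the critical value. At the true alternative, it gives the sample size directly. No joint tail probability is ever evaluated. The bound on $B$ then follows from a least squares inequality and one beta integral.

\subsection{Related work}

The principle that a combined test inherits the efficiency of its best component is not new. \citet{BJ} established it for the minimum p-value. The closest earlier result is Theorem~5 of \citet{FCT}. It states that a combination based on a regularly varying distribution has the largest of the component slopes, provided that the transformation is bounded below or all the slopes are positive. Combined with Bahadur's theorem, it offers another route to the efficiency formula~\eqref{eq:eff} below. \citet{GJW} studied the validity of heavy-tailed combinations and their closeness to the Bonferroni test at small levels.

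Several of our ingredients are also known. Bounding a Cauchy sum through its smallest and largest p-values is a device used in the power analyses of \citet{LiuXie} and \citet[Proposition 3.1]{OPXQ}. Bounding a null probability from below through the power at an alternative is the idea behind the Bahadur--Raghavachari inequality \citep{Rag}. The efficiency of a single linear test was computed in Section~2.3 of \citet{LLL}, and our beta integral is the usual estimate for a spherical cap \citep[see, e.g.,][]{AP}. Our contribution is to arrange these ingredients so that one inequality replaces the slope calculation. None of the cited results is used in the proofs, whose only statistical input is the Neyman--Pearson lemma. The original proof is in the supplement to \citet{LLL}, which we have not consulted, so our comparisons refer to the route in Section~\ref{sec:challenges}.

\subsection{Outline}

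Section~\ref{sec:burden} describes the ensemble Burden test and states the results on its efficiency. Section~\ref{sec:quad} treats quadratic base tests, and Section~\ref{sec:diss} is a brief discussion. The proofs are in the Supplementary Materials at the end of the paper. The whole proof of the main theorem is in Sections~S1 and~S2.

\section{The Ensemble Burden test}\label{sec:burden}

\subsection{Bahadur efficiency}

Fix an alternative and a target power $\gamma\in(0,1)$. For a test $T$, let $N_T(\alpha)$ be the smallest sample size at which its power at level $\alpha$ is at least $\gamma$. The Bahadur efficiency of $T$ relative to another test $T'$ is
\[
\Eff(T,T')=\lim_{\alpha\to0}N_{T'}(\alpha)/N_T(\alpha).
\]
We work with this definition directly, and the existence of the limit is part of what we prove. Throughout, $\Phi$ is the standard normal distribution function, $\Pb=1-\Phi$, and $z_\alpha$ solves $\Pb(z_\alpha)=\alpha$.

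\subsection{The model}

As in \citet{LLL}, the score vector at sample size $n$ is
\[
\bS\sim N_p(\sqrt n\,\bSig\bbeta,\ \bSig),
\]
where $\bSig$ is a fixed, known, positive semidefinite matrix with largest eigenvalue $\lambda_{\max}$. The null hypothesis is $\bbeta=0$. Under the alternative, $\bbeta\ne0$ and its nonzero entries share a sign. Put
\[
\bw_\beta=\bbeta/\|\bbeta\|,\qquad b_\beta=\bw_\beta^T\bSig\bw_\beta .
\]
We assume $b_\beta>0$, since otherwise $\bS$ has its null distribution. The oracle test $T_\beta$ is the two-sided $z$-test based on $\bw_\beta^T\bS$.

\subsection{The test and its critical values}

Let $\bw_1,\dots,\bw_B$ be independent and uniform on $\mathcal S_p^+$, the set of unit vectors with nonnegative entries. Equivalently, each $\bw_i$ is distributed as $(|\xi_1|,\dots,|\xi_p|)^T/\|\bxi\|$ with $\bxi\sim N_p(0,\mathbf I)$. The base statistics and the ensemble statistic are
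\[
T_i=\frac{\bw_i^T\bS}{\sqrt{\bw_i^T\bSig\bw_i}},\qquad
T_{\rm EN}=\frac1B\sum_{i=1}^B g(|T_i|),
\]
where
\[
g(x)=\tan\{[2\Phi(x)-3/2]\pi\}=\cot\{2\pi\Pb(x)\}.
\]
The function $g$ increases from $-\infty$ to $\infty$ on $(0,\infty)$.

Size and power are computed with the weights held fixed. The test rejects when $T_{\rm EN}>c_\alpha$, and there are two natural choices of $c_\alpha$:
\[
\text{Cauchy: } c_\alpha=\cot(\pi\alpha),\qquad\quad
\text{exact: } c_\alpha=\inf\{c:P_0(T_{\rm EN}>c)\le\alpha\}.
\]
Here $P_0$ denotes probability under the null. The first choice is the one used in practice, and the second guarantees level $\alpha$. All the results below hold for both.

\subsection{Efficiency of the ensemble Burden test}

We first consider fixed weights. For $\bw^T\bSig\bw>0$, define
\[
e(\bw)=\frac{(\bw^T\bSig\bw_\beta)^2}{b_\beta\,\bw^T\bSig\bw}.
\]

\begin{theorem}\label{thm:fixed}
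Fix $\bw_1,\dots,\bw_B$ with $\bw_i^T\bSig\bw_i>0$, and suppose that
\[
\mu=\max_{i\le B}\frac{|\bw_i^T\bSig\bbeta|}{\sqrt{\bw_i^T\bSig\bw_i}}>0 .
\]
Then $\sqrt{N_{T_{\rm EN}}(\alpha)}=z_\alpha/\mu+O(1)$ as $\alpha\to0$. Consequently,
\begin{equation}\label{eq:eff}
\Eff(T_{\rm EN},T_\beta)=\max_{i\le B}e(\bw_i).
\end{equation}
\end{theorem}

Theorem~\ref{thm:fixed} says that the ensemble is exactly as efficient as its best base test. It remains to ask how soon a good weight vector is drawn. The answer is the main theorem of \citet{LLL}, here with an explicit constant.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$. (i) For all sufficiently large $B$,
\[
\Eff(T_{\rm EN},T_\beta)>1-\epsilon
\]
with probability at least $1-\delta$ over the weights. (ii) It suffices that $B\ge1$ and
\begin{equation}\label{eq:B}
B\ \ge\ \sqrt{\pi(p-1)}\;\log(1/\delta)\left(\frac{\lambda_{\max}}{\epsilon\, b_\beta}\right)^{(p-1)/2}.
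\end{equation}
\end{theorem}

The original statement has an unspecified constant in~\eqref{eq:B} and requires $\epsilon$ to be sufficiently small. Theorem~\ref{thm:main} needs neither qualification.

\begin{remark}\label{rmk:sharp}
The bound cannot be improved in general by more than a constant factor. Suppose that $p\ge2$, $\bSig=\mathbf I$, $\bbeta=(1,0,\dots,0)^T$ and $\epsilon\le1/2$. Then the conclusion of Theorem~\ref{thm:main} requires $B$ to be at least one quarter of the right side of~\eqref{eq:B}. This is proved in Section~S3.
\end{remark}

\section{The Ensemble SKAT and Subset Chi-squared Tests}\label{sec:quad}

\subsection{Quadratic base tests}

The argument extends to base statistics that are norms of Gaussian vectors. Let $\bX\sim N_k(\sqrt n\,\bth,\mathbf I)$, with null hypothesis $\bth=0$, and let $\bA_1,\dots,\bA_B$ be fixed matrices of operator norm one. Put
\[
R_i=\|\bA_i\bX\|,\qquad G_i(x)=P_0(R_i>x),\qquad
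T_{\rm Q}=\frac1B\sum_{i=1}^B\cot\{\pi G_i(R_i)\}.
\]
The two critical values for $T_{\rm Q}$ are defined as before.

\begin{theorem}\label{thm:quad}
If $\mu=\max_i\|\bA_i\bth\|>0$, then $\sqrt{N_{T_{\rm Q}}(\alpha)}=z_\alpha/\mu+O(1)$ as $\alpha\to0$.
\end{theorem}

\subsection{Applications}

The ensemble SKAT uses the base statistics $\|\bW_i\bS\|^2$, where $\bW_i=\mathrm{diag}(\bw_i)$ and the $\bw_i$ are independent and uniform on $\mathcal S_p^+$. Its oracle uses $\mathrm{diag}(\bw_\beta)$. The entries of $\bbeta$ may now have either sign, and we still assume $b_\beta>0$.

For the ensemble subset chi-squared test, let $\mathbf Z\sim N_p(\sqrt n\,\bnu,\bOm)$, where $\bOm$ is positive definite and $\bnu$ has $m\ge1$ nonzero entries. The base statistics are $\mathbf Z_J^T\bOm_J^{-1}\mathbf Z_J$ for $B$ independent, uniformly drawn subsets $J$ of size $m$. Its oracle takes $J$ to be the support of $\bnu$. The following corollary recovers Theorems~4 and~6 of \citet{LLL}.

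\begin{corollary}\label{cor}
Let $\epsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
(i) For sufficiently large $B$, the Bahadur efficiency of the ensemble SKAT relative to its oracle exceeds $1-\epsilon$.
(ii) For $B\ge\binom pm\log(1/\delta)$, the Bahadur efficiency of the ensemble subset chi-squared test relative to its oracle is at least one.
\end{corollary}

\section{Discussion}\label{sec:diss}

The near optimality of ensemble tests comes from two separate facts. The Cauchy combination keeps the efficiency of its best base test, and random sampling eventually produces a good base test. The first fact does not depend on the accuracy of the Cauchy approximation to the null distribution. That accuracy still matters for reporting p-values, and we do not reprove the type I error theorems of \citet{LLL}. We have also not treated the ensemble MORST, whose ridge parameter varies with the level.

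Our results keep $p$ and $B$ fixed as $\alpha\to0$. Remark~\ref{rmk:sharp} shows that uniform sampling can require a number of base tests that is exponential in $p$. It would be useful to know how much of this cost can be removed by adapting the distribution of the weights to $\bSig$.

\section*{Supplementary Materials}

\subsection*{S1\quad Proof of Theorem~\ref{thm:fixed}}

Write $T=T_{\rm EN}$ and $M=\max_i|T_i|$. The normal density satisfies $\phi(t+1)\le e^{-t}\phi(t)$. Integrating over $t\ge x$ gives
\begin{equation}\label{eq:shift}
\Pb(x+1)\le e^{-x}\,\Pb(x).
\end{equation}
Since $g(x)\sim1/\{2\pi\Pb(x)\}$ as $x\to\infty$, it follows that $g(x+1)/g(x)\to\infty$.

\begin{lemma}\label{lem}
Fix $\eta>0$. There is a $u_0=u_0(B,\eta)$ such that, for all $u\ge u_0$, all $n$ and all $\bbeta\in\mathbb R^p$,
\[
P(M>u+1)-B\eta\ \le\ P\{T>g(u)\}\ \le\ P(M>u).
\]
\end{lemma}

\begin{proof}
The upper bound holds because $T\le g(M)$. For the lower bound, each $T_i$ is normal with variance one, so its density is below $1/2$. Hence $\min_i|T_i|\ge\eta$ outside an event of probability at most $B\eta$. If $\min_i|T_i|\ge\eta$ and $M>u+1$, then
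\[
BT\ \ge\ g(u+1)+(B-1)g(\eta)\ >\ Bg(u)
\]
for all large $u$, because $g(u)\to\infty$ and $g(u+1)/g(u)\to\infty$.
\end{proof}

From now on $z=z_\alpha$ and $\alpha$ is sufficiently small, so that $z$ is large.

\medskip\noindent\textit{Step 1: the critical value.} We claim that
\begin{equation}\label{eq:crit}
g(z-2)\le c_\alpha\le g(z+1).
\end{equation}
For the Cauchy critical value, this follows from $2\Pb(z+1)\le\alpha\le2\Pb(z-2)$. For the exact critical value, the upper bound follows from Lemma~\ref{lem} and~\eqref{eq:shift}:
\[
P_0\{T>g(z+1)\}\le P_0(M>z+1)\le2B\,\Pb(z+1)\le\alpha .
\]
For the lower bound, consider the auxiliary alternative $\sqrt n\,\bbeta=z\bw_1/\sqrt{\bw_1^T\bSig\bw_1}$. Under it $T_1\sim N(z,1)$, and its likelihood ratio against the null is $\exp(zT_1-z^2/2)$, whether or not $\bSig$ is singular. By the Neyman--Pearson lemma, no test of level $\alpha$ has power above $P(T_1>z)=1/2$ at this alternative. But Lemma~\ref{lem} with $B\eta=1/4$ gives
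\[
P\{T>g(z-2)\}\ \ge\ P(T_1>z-1)-\tfrac14\ =\ \Phi(1)-\tfrac14\ >\ \tfrac12 .
\]
Hence $P_0\{T>g(z-2)\}>\alpha$, which proves~\eqref{eq:crit}.

\medskip\noindent\textit{Step 2: the sample size.} Return to the true $\bbeta$. By~\eqref{eq:crit} and Lemma~\ref{lem} with $B\eta=(1-\gamma)/2$, for every $n$,
\[
P(M>z+2)-\frac{1-\gamma}{2}\ \le\ P(T>c_\alpha)\ \le\ P(M>z-2).
\]
Since $\max_i|ET_i|=\sqrt n\,\mu$, we have
\[
|M-\sqrt n\,\mu|\le D,\qquad\text{where } D=\max_i|T_i-ET_i|.
\]
The law of $D$ does not depend on $n$. Choose $K$ with $P(D\ge K)<\min\{\gamma,(1-\gamma)/2\}$. The power is then above $\gamma$ whenever $\sqrt n\,\mu\ge z+2+K$, and below $\gamma$ whenever $\sqrt n\,\mu\le z-2-K$. Therefore $\sqrt{N_T(\alpha)}=z/\mu+O(1)$.

The oracle test is the case $B=1$, $\bw_1=\bw_\beta$, in which $\mu^2$ equals $\bbeta^T\bSig\bbeta$. The ratio of the two sample sizes thus tends to $\mu^2/(\bbeta^T\bSig\bbeta)=\max_ie(\bw_i)$. \qed

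\subsection*{S2\quad Proof of Theorem~\ref{thm:main}}

If $p=1$, the ensemble test is the oracle test, so let $p\ge2$. Since $\bSig\bbeta\neq0$, almost surely no $\bw_i$ is orthogonal to $\bSig\bbeta$, and Theorem~\ref{thm:fixed} applies.

Let $\bv$ be whichever of $\pm\bw_\beta$ lies in $\mathcal S_p^+$, and let $\bw=(|\xi_1|,\dots,|\xi_p|)^T/\|\bxi\|$. Minimizing a quadratic in $s$ on each side of the inequality below gives
\[
b_\beta\{1-e(\bw)\}=\min_s\,(\bv-s\bw)^T\bSig(\bv-s\bw)
\le\lambda_{\max}\min_s\|\bv-s\bw\|^2=\lambda_{\max}\{1-(\bw^T\bv)^2\}.
\]
As $\bv$ has nonnegative entries, $\bw^T\bv\ge|\bxi^T\bv|/\|\bxi\|$. Hence
\[
1-e(\bw)\le\frac{\lambda_{\max}}{b_\beta}\,Y,\qquad\text{where } Y=1-\frac{(\bxi^T\bv)^2}{\|\bxi\|^2}.
\]
By rotation invariance, $Y$ has the $\mathrm{Beta}(a,1/2)$ distribution with $a=(p-1)/2$. For $r=\epsilon b_\beta/\lambda_{\max}\in(0,1)$,
\begin{equation}\label{eq:beta}
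P(Y<r)=\kappa\int_0^r\frac{a\,y^{a-1}}{\sqrt{1-y}}\,dy\ \ge\ \kappa r^a,
\qquad \kappa=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma\{(p+1)/2\}} .
\end{equation}
The Cauchy--Schwarz inequality gives $\Gamma(x+1/2)^2\le\Gamma(x)\Gamma(x+1)=x\Gamma(x)^2$. Taking $x=p/2$ yields $\kappa\ge\sqrt{2/(\pi p)}\ge1/\sqrt{\pi(p-1)}$.

Each draw therefore satisfies $e(\bw_i)>1-\epsilon$ with probability at least $r^a/\sqrt{\pi(p-1)}$. By~\eqref{eq:eff} and independence,
\[
P\{\Eff(T_{\rm EN},T_\beta)\le1-\epsilon\}\le\exp\left\{-\frac{B\,r^a}{\sqrt{\pi(p-1)}}\right\},
\]
which is at most $\delta$ under~\eqref{eq:B}. This proves (ii), and hence (i). \qed

\subsection*{S3\quad Proof of Remark~\ref{rmk:sharp}}

In this case $e(\bw)=1-Y$ exactly. So the failure probability is $(1-q)^B$, where $q=P(Y<\epsilon)$. The gamma inequality in Section~S2 with $x=a$ gives $\kappa\le1/\sqrt{\pi a}$. Since $\epsilon\le1/2$, the integral in~\eqref{eq:beta} gives
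\[
q\le\sqrt2\,\kappa\,\epsilon^a\le\frac{2\epsilon^a}{\sqrt{\pi(p-1)}} .
\]
Also $q\le P(Y<1/2)\le P(\xi_2^2<\xi_1^2)=1/2$, so $1-q\ge e^{-2q}$. Thus $(1-q)^B\le\delta$ forces
\[
B\ge\frac{\log(1/\delta)}{2q}\ge\frac14\sqrt{\pi(p-1)}\,\log(1/\delta)\,\epsilon^{-a}.
\]
This is the claim, because $\lambda_{\max}=b_\beta=1$. \qed

\subsection*{S4\quad Proofs of Theorem~\ref{thm:quad} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
We repeat Section~S1 with $T=T_{\rm Q}$ and $M=\max_iR_i$. Let $\mathbf a_i$ be a leading right singular vector of $\bA_i$, so that $|\mathbf a_i^T\bX|\le R_i\le\|\bX\|$. With $H(x)=P_0(\|\bX\|>x)$, we have $2\Pb\le G_i\le H$. Hence
\[
g_*(x):=\cot\{\pi H(x)\}\ \le\ \cot\{\pi G_i(x)\}\ \le\ g(x)\qquad(x>0).
\]
The null density of $\|\bX\|$ is proportional to $x^{k-1}e^{-x^2/2}$, so l'H\^opital's rule gives $H(x+1)=o\{\Pb(x)\}$. In particular, $g_*(u+1)/g(u)\to\infty$.

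Now $T\le g(M)$, and $P(R_i<\eta)\le P(|\mathbf a_i^T\bX|<\eta)\le\eta$. If $\min_iR_i\ge\eta$ and $M>u+1$, then $BT\ge g_*(u+1)+(B-1)g_*(\eta)>Bg(u)$ for large $u$. So Lemma~\ref{lem} holds for every $n$ and $\bth$.

In Step~1, the union bound becomes $P_0(M>z+1)\le BH(z+1)\le\alpha$. The auxiliary alternative is $\sqrt n\,\bth=z\mathbf a_1$, and $\mathbf a_1^T\bX$, which is at most $M$, takes the place of $T_1$. In Step~2, the triangle inequality gives $|M-\sqrt n\,\mu|\le D$ with $D=\|\bX-\sqrt n\,\bth\|$, whose law does not depend on $n$. The rest of both steps is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We apply Theorem~\ref{thm:quad} to each ensemble, and with $B=1$ to each oracle.

(i) Write $\bS=\bSig^{1/2}\bX$ with $\bth=\bSig^{1/2}\bbeta$, and let $\bA_i$ be $\bW_i\bSig^{1/2}$ divided by its operator norm. The efficiency is $\max_if(\bw_i)/f(\bw_\beta)$, where
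\[
f(\bw)=\frac{\|\bW\bSig\bbeta\|^2}{\|\bW\bSig^{1/2}\|_{\rm op}^2},\qquad\bW=\mathrm{diag}(\bw).
\]
The entries of $\mathrm{diag}(\bw_\beta)\bSig\bbeta$ sum to $\|\bbeta\|b_\beta>0$, so $f$ is positive and continuous at $\bw_\beta$. Changing the signs of entries of $\bw$ does not change $f$. Hence $f>(1-\epsilon)f(\bw_\beta)$ on a nonempty relatively open subset of $\mathcal S_p^+$. The probability that all $B$ draws miss this subset tends to zero as $B\to\infty$.

(ii) Write $\mathbf Z=\bOm^{1/2}\bX$ and $\bA_J=\bOm_J^{-1/2}\mathbf E_J\bOm^{1/2}$, where $\mathbf E_J$ selects the coordinates in $J$. Then $\bA_J\bA_J^T=\mathbf I$, so $\bA_J$ has operator norm one, and $\|\bA_J\bX\|^2=\mathbf Z_J^T\bOm_J^{-1}\mathbf Z_J$. If the support of $\bnu$ is among the drawn subsets, the value of $\mu$ for the ensemble is at least the positive value for the oracle, and the efficiency is at least one. The support is missed with probability at most $\exp\{-B/\binom pm\}\le\delta$.
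\end{proof}

\begin{thebibliography}{9}

\bibitem[Aldaz and P\'erez L\'azaro(2009)]{AP}
Aldaz, J. M. and J. P\'erez L\'azaro (2009).
Behavior of weak type bounds for high dimensional maximal operators defined by certain radial measures. arXiv:0908.0643.

\bibitem[Berk and Jones(1978)]{BJ}
Berk, R. H. and D. H. Jones (1978).
Relatively optimal combinations of test statistics. \emph{Scandinavian Journal of Statistics} 5, 158--162.

\bibitem[Fang et~al.(2022)]{FCT}
Fang, Y., C. Chang, and G. Tseng (2022).
On p-value combination of independent and frequent signals: asymptotic efficiency and Fisher ensemble. arXiv:2203.11748.

\bibitem[Gui et~al.(2023)]{GJW}
Gui, L., Y. Jiang, and J. Wang (2023).
Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.

\bibitem[Liu et~al.(2024)]{LLL}
Liu, Y., Z. Liu, and X. Lin (2024).
Ensemble methods for testing a global null. \emph{Journal of the Royal Statistical Society, Series B} 86, 461--486. arXiv:2310.10407.

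\bibitem[Liu and Xie(2020)]{LiuXie}
Liu, Y. and J. Xie (2020).
Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. \emph{Journal of the American Statistical Association} 115, 393--402.

\bibitem[Ouyang et~al.(2026)]{OPXQ}
Ouyang, Y., R. Peng, W. Xu, and T. Qiu (2026).
Random projection tests via Cauchy combination for two-sample mean. arXiv:2609.11624.

\bibitem[Raghavachari(1970)]{Rag}
Raghavachari, M. (1970).
On a theorem of Bahadur on the rate of convergence of test statistics. \emph{Annals of Mathematical Statistics} 41, 1695--1699.

\bibitem[van der Vaart(2000)]{vdV}
van der Vaart, A. W. (2000).
\emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
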